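# Coverage of bootstrap percentile intervals when no observation is influential

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonparametric bootstrap is inconsistent for the Grenander estimator and for many other irregular estimators. We study how far inconsistency can damage the percentile interval. The main result is a finite-sample lower bound on coverage for an arbitrary statistic of independent observations, with no assumed rate, expansion or limit law. Suppose that the target is asymptotically a median of the resampled statistic, and that the largest effect of deleting one observation on the resampling distribution vanishes. Then the nominal 95% interval has limiting coverage above 94.999% under half-sampling and above 86.5% under Efron's bootstrap. The worst case for the latter is below 86.6%, and the loss is caused by ties. For i.i.d. grouped data with expected cell counts of at least $16\log n$, both this loss and the condition on deletions disappear, whatever the statistic. We also characterize asymptotic exactness of half-sampling when no observation is influential. Under a reflection symmetry, Hartigan's half-sampling has coverage at least $1-2\alpha$ at nominal level $1-\alpha$ for every sample size.

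## 1. Introduction

Let $\hat f_n$ be the Grenander estimator of a non-increasing density $f$. Where $f$ has a negative derivative, $n^{1/3}(\hat f_n(t)-f(t))$ converges to a multiple of Chernoff's distribution (Prakasa Rao [21]). Kosorok [17] sought methods of inference that avoid this distribution and its normalizing constant, and that might extend to more complex data. He proved that the nonparametric bootstrap is inconsistent; see also Sen, Banerjee and Woodroofe [22].

Such failures are common. For plug-in estimators of directionally differentiable functionals of an asymptotically Gaussian estimator, the bootstrap fails whenever the limit is not Gaussian (Fang and Santos [11]). The usual remedies restore consistency by smoothing [17], subsampling (Politis and Romano [20]) or reshaping the criterion (Cattaneo, Jansson and Nagasawa [5]). Each needs a tuning parameter and a limit theorem. For many complicated estimators no limit theorem is known.

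Kosorok's proof also contains a positive message. Unconditionally, the bootstrapped Grenander estimator has $2^{1/3}$ times the limit of the original one, so its spread is wrong but its median is right. We ask whether a correct median is enough for the *percentile interval* to cover, for a statistic about which nothing else is known.

There is some evidence for this in cube root problems. Chakraborty and Ghosal [7] found numerically that the analogous credible intervals in monotone regression overcover. Chiang and Rafi [8] report overcoverage of percentile intervals in a simulation of a maximum score limit. The general results we know of take other routes:

- Cavaliere and Georgiev [6] give conditions on a random limit of the bootstrap distribution under which inference remains valid.
- Austern and Syrgkanis [1] construct modified, conservative intervals for statistics approximable by smooth functions.
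- The HulC of Kuchibhotla, Balakrishnan and Wasserman [18] needs only small median bias. It splits the sample into disjoint batches and is wider than the Wald interval in regular problems.

Our first main result, Theorem 2.1, shows that the half-sample percentile interval can undercover appreciably for only two reasons: median bias, or an individual observation with a non-negligible effect on the resampling distribution. Efron's bootstrap admits one further reason, the statistic's response to ties, and we determine how much this can cost. The bounds are uniform over sample spaces, distributions and statistics.

The key argument is Theorem 2.2, an isoperimetric inequality for resampling probabilities. In a Gaussian shift model it would follow from Gaussian isoperimetry and a Lipschitz estimate of Bakry and Ledoux [2]. The point here is that no Gaussian model, limiting or otherwise, is assumed. We adapt Bobkov's [4] tensorization argument to arbitrary product spaces. The principle that small influences yield Gaussian bounds comes from the analysis of Boolean functions (Khot et al. [16]; Mossel, O'Donnell and Oleszkiewicz [19]).

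The coverage bound and its sharpness are presented in Section 2, and ties are treated in Section 3. Section 4 gives further results on half-sampling and returns to the Grenander estimator. Section 5 discusses open questions.

## 2. Coverage

We make the following assumptions, with $n\ge2$ and $p_0\in(0,1/2]$ fixed:

A1. $X=(X_1,\ldots,X_n)$ has independent coordinates, taking values in arbitrary measurable spaces.

A2. The weight vector $W=(W_1,\ldots,W_n)$ is exchangeable and independent of $X$, and $p\equiv P(W_1\ne0)\in[p_0,1-p_0]$.

A3. With $S\equiv\{i:W_i\neq0\}$, the resampled statistic $T^*\in[-\infty,\infty]$ is a measurable function of $W$, of $(X_i)_{i\in S}$, and possibly of auxiliary randomness independent of $(X,W)$.

Define
$$\kappa\equiv\sqrt{p/(1-p)},\qquad \eta\equiv E\big||S|/n-p\big|+n^{-1/2}.$$
In *Hartigan's half-sampling* [14], the $W_i$ are independent and uniform on $\{0,2\}$, so $\kappa=1$. Subsampling $n/2$ observations without replacement also has $\kappa=1$. For *Efron's bootstrap*, $W$ is multinomial and $\kappa\to\sqrt{e-1}$. In all three cases $\eta\le2n^{-1/2}$.

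Write $P^*$ and $E^*$ for probability and expectation given $X$. Fix $\alpha\in(0,1)$ and let $\beta\equiv\alpha/2$. The percentile interval is
$$\mathcal C_\alpha\equiv\{\theta\in\mathbb R:\ P^*(T^*\le\theta)\ge\beta,\ \ P^*(T^*\ge\theta)\ge\beta\}.$$
By Markov's inequality, $P(\mathcal C_\alpha\not\subset[\theta-r,\theta+r])\le P(|T^*-\theta|>r)/\beta$. The interval therefore shrinks at least at the rate of $T^*$, whether or not that rate is known.

Let $\|\cdot\|$ be the Euclidean norm. For a $[0,1]$-valued variable $h$ of the form in A3, put
$$U\equiv E^*h,\qquad U_i\equiv E^*(h\mid W_i=0),\qquad d_i\equiv U-U_i,\qquad\tau(h)\equiv E\|d\|_\infty .$$
The $d_i$ are jackknife-after-bootstrap differences (Efron [9]). Note that $U_i$ does not depend on $X_i$. For a target $\theta\in\mathbb R$, define the *influence* and the *median bias* by
$$\tau\equiv\tau(\mathbf 1\{T^*\le\theta\})\vee\tau(\mathbf 1\{T^*<\theta\}),\qquad b\equiv\big\{P(T^*<\theta)\vee P(T^*>\theta)-\tfrac12\big\}_+ .$$
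For the three schemes above, $\|d\|$ is bounded whatever the statistic (see Soloff, Barber and Willett [23]). A typical $d_i$ is thus $O(n^{-1/2})$, and $\tau\to0$ only prevents the largest from being of order one.

Let $Z$ be standard normal, with distribution function $\Phi$ and density $\phi$. Put $z\equiv\Phi^{-1}(1-\beta)$ and
$$\Gamma_\kappa(x)\equiv P(|Z-x|\le z/\kappa),\qquad m_\kappa(x)\equiv E\big[\beta\vee\Phi(\kappa(Z-x))\big].$$
The function $m_\kappa$ has a negative derivative, with $m_\kappa(0)>1/2$ and $m_\kappa(\infty)=\beta$. Let $x_\kappa>0$ solve $m_\kappa(x_\kappa)=1/2$, and define $\gamma(\alpha,\kappa)\equiv\Gamma_\kappa(x_\kappa)$.

**Theorem 2.1.** *There are constants $c=c(p_0)>0$ and $C=C(p_0,\alpha)$ such that the following hold under A1–A3, for every $\theta\in\mathbb R$.*

(i) *Let $\tilde\theta$ be the smallest median of $T^*$ under $P^*$, and let $\zeta\equiv\Phi^{-1}(P(\tilde\theta\le\theta))$. Then*
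$$P(\theta\in\mathcal C_\alpha)\ge\Gamma_\kappa(\zeta)-C(\tau+\eta)^c.$$

(ii) *In terms of the median bias of $T^*$ itself,*
$$P(\theta\in\mathcal C_\alpha)\ge\gamma(\alpha,\kappa)-Cb-C(\tau+\eta)^c.$$

For half-sampling, $\Gamma_1(0)=1-\alpha$. Part (i) then says that, up to the error term, coverage is at least that of a Wald interval for a normal estimator with the same median bias as $\tilde\theta$.

At the usual levels, $\gamma(\alpha,\kappa)$ is extremely close to $\Gamma_\kappa(0)$. Indeed,
$$m_\kappa(x)\le\Phi\big(-\kappa x/\sqrt{1+\kappa^2}\big)+\beta\,\Phi(x-z/\kappa),\qquad\Gamma_\kappa(0)-\Gamma_\kappa(x)\le x^2/4.$$
For $\alpha=0.05$ these give $x_1<0.0025$ and $x_{\sqrt{e-1}}<0.006$, so that
$$\gamma(0.05,1)>0.949998,\qquad\gamma(0.05,\sqrt{e-1})>0.8651.$$
Similarly $\gamma(0.01,\sqrt{e-1})>0.95$. Thus Efron's 99% interval is an asymptotically valid 95% interval whenever $b\to0$ and $\tau\to0$.

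We will deduce Theorem 2.1 from a general result that applies to the resampling probability of any event.

**Theorem 2.2.** *Assume A1–A2, let $h\in[0,1]$ be of the form in A3, and let $\delta\ge\tau(h)+\eta$. There are $c,C>0$ depending only on $p_0$ such that, whenever $\delta^c\le u_1\le u_2\le1-\delta^c$,*
$$P(U\le u_2)\ge\Phi\left(\Phi^{-1}\big(P(U\le u_1)\big)+\frac{\Phi^{-1}(u_2)-\Phi^{-1}(u_1)}{\kappa}\right)-C\delta^c.\tag{2.1}$$

We need two lemmas. Let $I\equiv\phi\circ\Phi^{-1}$ on $[0,1]$. This function is concave, symmetric about $1/2$, and zero at the endpoints, so $|I(x)-I(y)|\le I(|x-y|)$. Also $I'=-\Phi^{-1}$ and $II''=-1$. The value of $C$ may change from line to line.

**Lemma 2.1.** *Assume A1. Let $F,F_1,\ldots,F_n$ be $[0,1]$-valued functions of $X$, where $F_i$ does not depend on $X_i$. For $0<\epsilon<1/2$,*
$$I(EF)\le E\Big\{I(F)^2+\sum_i(F-F_i)^2\Big\}^{1/2}+2I(\epsilon)+\epsilon^{-2}\sum_iE|F-F_i|^3 .$$

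*Proof.* Suppose first that all the functions take values in $[\epsilon,1-\epsilon]$. For $y,y_0$ in this interval, let
$$Q(y)\equiv I(y_0)+I'(y_0)(y-y_0),\qquad R(y)\equiv\{I(y)^2+(y-y_0)^2\}^{1/2}.$$
We have $(I^2)''=2I'^2-2$ and $(I^2)'''=-4I'/I$. Hence $Q^2$ is the second-order Taylor polynomial of $R^2$ at $y_0$. Concavity gives $|I'|/I\le1/\epsilon$ on the interval, and also $Q+R\ge2I(\epsilon)\ge\epsilon$. Therefore $Q(y)-R(y)\le\epsilon^{-2}|y-y_0|^3$. For a random variable $Y$ in the interval, it follows that
$$I(EY)\le Q(EY)=EQ(Y)\le ER(Y)+\epsilon^{-2}E|Y-y_0|^3.\tag{2.2}$$

Let $E_k$ denote expectation given $X_1,\ldots,X_k$, and put
$$B_k\equiv\Big\{I(E_kF)^2+\sum_{i\le k}\big(E_k(F-F_i)\big)^2\Big\}^{1/2}.$$
Condition on $X_1,\ldots,X_{k-1}$. Take $Y=E_kF$ and $y_0=E_kF_k$, which does not depend on $X_k$. Then $B_k$ is the norm of the vector with entries $R(Y)$ and $E_k(F-F_i)$, $i<k$. Jensen's inequality and (2.2) give
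$$E_{k-1}B_k\ge B_{k-1}-\epsilon^{-2}E_{k-1}|F-F_k|^3.$$
Taking expectations and summing over $k$ proves the inequality without the term $2I(\epsilon)$.

In general, apply this case to $\epsilon+(1-2\epsilon)F$ and $\epsilon+(1-2\epsilon)F_i$. The differences shrink, and each value of $I$ changes by at most $I(\epsilon)$. $\square$

**Lemma 2.2.** *In the setting of Theorem 2.2, there are $[0,1]$-valued functions $U',U_1',\ldots,U_n'$ of $X$, with $U_i'$ not depending on $X_i$, and a variable $0\le\rho\le C$, such that $d_i'\equiv U'-U_i'$ satisfy*
$$|U-U'|\le C\delta,\qquad E\rho\le C\delta,\qquad\|d'\|_\infty\le\rho,\qquad\|d'\|\le\kappa I(U')+\sqrt\rho.\tag{2.3}$$

*Proof.* We use two facts about the $L_1$ Wasserstein distance $\mathcal W$. First, if $g\in[0,1]$ has mean $u$, $L$ has mean zero, and $s\ge0$, then
$$E(gL)\le sI(u)+\mathcal W(L,sZ).\tag{2.4}$$
This is trivial for $u\in\{0,1\}$. Otherwise take $y=-s\Phi^{-1}(u)$, and note that $E(gL)\le E(L-y)_++yu$ while $E(sZ-y)_++yu=sI(u)$.

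Second, if $L=\sum_i\xi_i$ has independent centered summands and variance $s^2>0$, the mean central limit theorem (Goldstein [12]) gives
$$\mathcal W(L,sZ)\le s^{-2}\sum_iE|\xi_i|^3\le\max_i\operatorname{ess\,sup}|\xi_i|.\tag{2.5}$$

Now let $\hat p\equiv|S|/n$ and $h'\equiv h\,\mathbf 1\{\hat p\le(1+p)/2\}$. Define
$$U'\equiv E^*h',\qquad U_i'\equiv E^*\big[h'\,\mathbf 1\{i\notin S\}/(1-\hat p)\big],$$
where ratios are read as zero when $h'=0$. Given its size, $S$ is uniformly distributed, so $U_i'\in[0,1]$. By A3, $U_i'$ does not depend on $X_i$. Since $E|\hat p-p|\le\eta$, both $|U'-U|$ and $|U_i'-U_i|$ are at most $C\eta$.

We have $\sum_id_i'=0$ and $d_i'=E^*[h'(\mathbf 1\{i\in S\}-\hat p)/(1-\hat p)]$. With $L\equiv\sum_{i\in S}d_i'$, this gives
$$\|d'\|^2=E^*[h'L/(1-\hat p)].$$
The sum of $d'$ over a uniformly chosen set of size $k$ has mean zero and second moment at most $k\|d'\|^2/n$. Conditioning on $|S|$, we obtain
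$$(1-p)\|d'\|^2\le E^*(h'L)+C\eta\|d'\|.$$

Let $\tilde S$ contain each index independently with probability $p$. Couple $S$ and $\tilde S$ as initial segments of one uniform random permutation, with lengths independent of the permutation. Then
$$\tilde L\equiv\sum_{i\in\tilde S}d_i'=\sum_id_i'(\mathbf 1\{i\in\tilde S\}-p)$$
satisfies $E^*(L-\tilde L)^2\le\eta\|d'\|^2$. Conditionally on $X$, apply (2.5) to $\tilde L$ and (2.4) to $h'$ and $L$. This yields
$$(1-p)\|d'\|^2\le\sqrt{p(1-p)}\,\|d'\|I(U')+C\sqrt\eta\,\|d'\|+\|d'\|_\infty.$$
Since $x^2\le Ax+B$ implies $x\le A+\sqrt B$ for $A,B\ge0$, (2.3) holds with $\rho=C(\|d\|_\infty+\eta)$. $\square$

*Proof of Theorem 2.2.* We use only A1 and (2.3). We may assume that $\delta$ is small and that $q\equiv P(U\le u_1)\in(0,1)$. Choose $c\le\min(1/100,\kappa^2/1024)$, depending only on $p_0$, and put
$$\lambda\equiv\delta^c,\qquad\sigma\equiv\delta^{1/6},\qquad w\equiv\delta^{1/7}.$$
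Let $v$ equal $\Phi^{-1}/\kappa$ on $[\lambda,1-\lambda]$, and extend it to $[0,1]$ along its tangents. Then $0<v'\le1/(\kappa I)$ and $v'\le C/\lambda$, and $v'$ has Lipschitz constant at most $C/\lambda^2$.

For $r\in\mathbb R$, set $Y\equiv(r-v(U'))/\sigma$, $F\equiv\Phi(Y)$ and $F_i\equiv\Phi((r-v(U_i'))/\sigma)$. Taylor's theorem and (2.3) give
$$\Big\{\sum_i(F-F_i)^2\Big\}^{1/2}\le\frac{\phi(Y)}\sigma+\frac{C\sqrt\rho}{\sigma\lambda}+\frac{C\rho}{(\sigma\lambda)^2},\qquad\sum_i|F-F_i|^3\le\frac{C\rho}{(\sigma\lambda)^3}.$$
The function $G(r)\equiv EF$ is the distribution function of $v(U')+\sigma Z$, with $Z$ independent of $X$. Moreover $G'(r)=E\phi(Y)/\sigma$ and $I(F)=\phi(Y)$. Apply Lemma 2.1 with $\epsilon=\sigma$, and use $I(\sigma)\le C\sigma\sqrt{\log(1/\sigma)}$. We obtain
$$I(G(r))\le(1+\sigma)G'(r)+C\delta^{1/8}\qquad\text{for all }r.\tag{2.6}$$

It remains to integrate (2.6). Let $r_0\equiv v(u_1)+w$ and $t_1\equiv v(u_2)-v(u_1)-2w$. If $t_1\le0$, then (2.1) is immediate because $\Phi$ is Lipschitz. Assume $t_1>0$. We have $|v(U)-v(U')|\le w/2$ and $\Phi(-w/(2\sigma))\le C\delta$. Hence
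$$G(r_0)\ge q-C\delta,\qquad G(r_0+t_1)\le P(U\le u_2)+C\delta.$$

Let $H(t)\equiv\Phi(\Phi^{-1}(q)+t/(1+\sigma))$, so that $(1+\sigma)H'=I(H)$. Put $\Delta(t)\equiv H(t)-G(r_0+t)$. Then $\Delta(0)\le C\delta$. Wherever $\Delta>0$, (2.6) and the concavity of $I$ give
$$\Delta'\le I(\Delta)+C\delta^{1/8}\le I'(\sigma)\Delta+I(\sigma)+C\delta^{1/8}.$$
The bound $-\Phi^{-1}(u)\le\sqrt{2\log(1/u)}$ shows that
$$t_1\le\frac2\kappa\sqrt{2c\log(1/\delta)},\qquad t_1I'(\sigma)\le\frac{2\sqrt c}{\kappa}\log(1/\delta)\le\frac1{16}\log(1/\delta).$$
By Gronwall's inequality, $\Delta(t_1)\le C(1+t_1)\delta^{1/16}$. Finally, $H(t_1)$ is within $2w+\sigma t_1$ of the main term in (2.1). All these errors are at most $C\delta^c$. $\square$

*Proof of Theorem 2.1.* Let $\delta=\tau+\eta$ and $s=z/\kappa$. We may assume $\delta^c<\beta$. Consider
$$h=\mathbf 1\{T^*<\theta\}+\omega\mathbf 1\{T^*=\theta\},\qquad\omega\in[0,1].$$
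Then $\tau(h)=\tau(1-h)\le\tau$, and $\beta\le U\le1-\beta$ implies $\theta\in\mathcal C_\alpha$.

For (i), take $\omega=1$, so that $P(U\ge1/2)=\Phi(\zeta)$. Apply (2.1) to $h$ and to $1-h$, with $u_1=1/2$ and $u_2=1-\beta$:
$$P(U\le1-\beta)\ge\Phi(s-\zeta)-C\delta^c,\qquad P(U\ge\beta)\ge\Phi(s+\zeta)-C\delta^c.$$
Adding these and subtracting one proves (i).

For (ii), choose $\omega$ so that $|EU-1/2|\le b$. Replacing $h$ by $1-h$ if necessary, assume $P(U<\beta)\ge P(U>1-\beta)$. Write $P(U<\beta)=\Phi(x-s)$. If $x\le0$, the coverage is at least $\Gamma_\kappa(0)$ and we are done. Otherwise, (2.1) with $u_1=\beta$ gives
$$P(U\le u)\ge\Phi\big(x+\Phi^{-1}(u)/\kappa\big)-C\delta^c,\qquad\beta\le u\le1-\delta^c.\tag{2.7}$$
Taking $u=1-\beta$ shows that the coverage is at least $\Gamma_\kappa(x)-C\delta^c$. Integrating (2.7) shows that
$$\tfrac12-b\le EU=\int_0^1P(U>u)\,du\le m_\kappa(x)+C\delta^c.$$
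If $b+C\delta^c>(1/2-\beta)/2$, then (ii) holds after enlarging its constant. If not, $x$ lies in a bounded interval on which $m_\kappa'$ is bounded away from zero. Hence $x\le x_\kappa+C(b+\delta^c)$. Since $\Gamma_\kappa$ is Lipschitz and decreasing on $[0,\infty)$, (ii) follows. $\square$

The next result shows that $\kappa$ is the right constant and that the influence term cannot be dropped.

**Proposition 2.1.**

(i) *Let the $X_i$ be standard normal, $\theta=0$, and $T^*$ the unweighted mean of $(X_i)_{i\in S}$. For any schemes satisfying A2 with $\eta\to0$, we have $b=0$, $\tau\to0$ and $P(\theta\in\mathcal C_\alpha)=\Gamma_\kappa(0)+o(1)$.*

(ii) *Let the $X_i$ be uniform on $[0,1]$, let $n$ be even, and let $T^*$ be the maximum of a subsample of size $n/2$. If $\theta$ is the median of $T^*$, then $P(\theta\in\mathcal C_\alpha)\le3/4$ for every $\alpha$.*

*Proof.* In (i), set $T^*=0$ if $S$ is empty. Symmetry gives $b=0$. The coupling in Lemma 2.2 and (2.5) show that, given $X$, the variable $n^{-1/2}\sum_{i\in S}X_i$ is asymptotically normal with mean $p\sqrt n\bar X$ and variance $p(1-p)$. Thus $U=\Phi(-\kappa\sqrt n\bar X)+o_P(1)$ for either indicator in the definition of $\tau$. The same argument applies given $W_i=0$, uniformly in $i$, because $\max_i|X_i|=o_P(\sqrt n)$. This proves (i).

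In (ii), $\theta^{n/2}=1/2$. With probability $\theta^n=1/4$ all observations lie below $\theta$, and then $P^*(T^*\ge\theta)=0$. $\square$

For Efron's bootstrap and $\alpha=0.05$, the limiting coverage in (i) is $0.8651\ldots$. The statistic is then the mean of the distinct values, which equals the sample mean on the original data.

## 3. Ties

In this section $W$ is multinomial and $T^*=T(X_1^*,\ldots,X_n^*)$ is computed from Efron's resample. The preceding example loses coverage because a second copy of an observation acts differently from the first. To measure this effect, compare $d$ with the infinitesimal jackknife of Efron [10],
$$g_i\equiv\operatorname{Cov}^*(h,W_i).$$
Let $\iota$ be the larger value of $E\|d-g\|$ for $h=\mathbf 1\{T^*\le\theta\}$ and $h=\mathbf 1\{T^*<\theta\}$.

**Theorem 3.1.** *For Efron's bootstrap under A1, both parts of Theorem 2.1 hold with $\kappa$ replaced by $1$ and $\tau$ replaced by $\tau+\iota$.*

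*Proof.* It suffices to verify (2.3) with $\kappa=1$, $\delta=\tau+\iota+\eta$, $U'=U$ and $U_i'=U_i$, for the functions $h$ used in proving Theorem 2.1. By convexity, these satisfy $E\|d-g\|\le\iota$.

Since $\sum_iW_i=n$, we have $\sum_ig_i=0$. Given $X$, the variable $L\equiv\sum_ig_iW_i$ is therefore a sum of $n$ independent centered terms, each bounded by $\|g\|_\infty$. Its variance is $\|g\|^2$, and $E^*(hL)=\|g\|^2$. Hence $\|g\|\le1$, and (2.4)–(2.5) give
$$\|g\|\le I(U)+\|g\|_\infty^{1/2}.$$

The indicators $\mathbf 1\{W_i=0\}$ are exchangeable and negatively correlated, so their covariance matrix has operator norm at most $1/2$. As $(1-p)d_i=-\operatorname{Cov}^*(h,\mathbf 1\{W_i=0\})$, it follows that $\|d\|\le C$. Thus (2.3) holds with $\rho=C(\|d\|_\infty+\|d-g\|)$. $\square$

For grouped data, both $\tau$ and $\iota$ are automatically small.

**Theorem 3.2.** *Let $X_1,\ldots,X_n$ be i.i.d. on a finite set, each point of which has probability at least $\mu/n$, where $\mu\ge16\log n$. For every function $T$ and every $\theta$, Efron's percentile interval satisfies*
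$$P(\theta\in\mathcal C_\alpha)\ge\gamma(\alpha,1)-Cb-C\mu^{-c},$$
*where $c>0$ is universal and $C$ depends only on $\alpha$.*

*Proof.* Let $N_i\equiv\#\{k:X_k=X_i\}$ and $N\equiv\min_iN_i$. The law of $(X_1^*,\ldots,X_n^*)$ under $P^*(\cdot\mid W_i=0)$ has density
$$R_i\equiv\prod_{j=1}^n\{1+\xi_i(X_j^*)\},\qquad\xi_i(x)\equiv\frac{1-n\mathbf 1\{x=X_i\}/N_i}{n-1},$$
with respect to its law under $P^*$. Here $E^*\xi_i(X_1^*)=0$ and
$$a_{ik}\equiv E^*[\xi_i(X_1^*)\xi_k(X_1^*)]=\frac{n\mathbf 1\{X_i=X_k\}/N_i-1}{(n-1)^2},\qquad|na_{ik}|\le2.$$
Since $d_i=-E^*[h(R_i-1)]$, we get $d_i^2\le(1+a_{ii})^n-1\le C/N$.

Let $r_i\equiv R_i-1-\sum_j\xi_i(X_j^*)$. Given the data and the resampled values, $W_i$ has mean $\#\{j:X_j^*=X_i\}/N_i$. Therefore
$$d_i=\frac n{n-1}\,g_i-E^*(hr_i).$$
Furthermore,
$$|E^*(r_ir_k)|=|(1+a_{ik})^n-1-na_{ik}|\le C\big(\mathbf 1\{X_i=X_k\}N_i^{-2}+n^{-2}\big).$$
The Gram matrix of the $r_i$ thus has absolute row sums, and hence operator norm, at most $C/N$. It follows that $\sum_i\{E^*(hr_i)\}^2\le C/N$, and so $\|d-g\|\le CN^{-1/2}$.

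Chernoff's bound gives $P(N<\mu/2)\le ne^{-\mu/8}\le1/n$. Since $\mu\le n$, we conclude that $\tau+\iota+\eta\le C\mu^{-1/2}$. Now apply Theorem 3.1. $\square$

The number of cells may be as large as $n/(16\log n)$, and $T$ may be the output of any algorithm.

## 4. Half-sampling

Throughout this section we use Hartigan's scheme, so that $S$ is a uniformly chosen subset of $\{1,\ldots,n\}$. Hartigan [14] showed that subsample means of symmetric variables give exact intervals. Our next result is an asymptotic converse: without influential observations, one-sided percentile bounds are exact at all levels only if the sign of the error is the sign of a sum.

**Theorem 4.1.** *Consider a sequence of problems satisfying A1 and A3, with $n\to\infty$ and $\tau\to0$. Then $P^*(T^*\le\theta)$ converges weakly to the uniform law on $[0,1]$ if and only if there are centered variables $\ell_i=\ell_{n,i}(X_i)$ with $\sum_iE\ell_i^2\to1$, $\sum_iE|\ell_i|^3\to0$ and*
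$$P\Big(\mathbf 1\{T^*\le\theta\}\ne\mathbf 1\Big\{\sum_{i\in S}\ell_i\ge0\Big\}\Big)\to0.$$

*Proof.* Write $h=\mathbf 1\{T^*\le\theta\}$, $L=\sum_i\ell_i$ and $L_S=\sum_{i\in S}\ell_i$.

Suppose such $\ell_i$ exist. Then $L\rightsquigarrow Z$, while $\sum_i\ell_i^2\to1$ and $\max_i|\ell_i|\to0$ in probability. Given $X$, the variable $L_S-L/2$ is asymptotically $N(0,1/4)$. Hence $U=\Phi(L)+o_P(1)$ is asymptotically uniform.

Conversely, suppose $U$ is asymptotically uniform. Fix $\lambda\in(0,1/2)$ and define $v$ as in the proof of Theorem 2.2, with $\kappa=1$. Let $V\equiv v(U')$ and $V_i\equiv v(U_i')$. By (2.3),
$$\sum_iE(V-V_i)^2\le1+o(1),\qquad\sum_iE|V-V_i|^3\to0.$$
Also $EV\to0$ and $\operatorname{Var}V\to1-e_\lambda$, where $e_\lambda\to0$ as $\lambda\to0$.

Let $w_k$ be the total variance of the terms of order $k\geq1$ in the Hoeffding decomposition of $V$. Conditional expectation given all coordinates except $X_i$ is the best approximation not depending on $X_i$. Hence
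$$\sum_kkw_k\le\sum_iE(V-V_i)^2\le1+o(1).$$
Subtracting $\sum_kw_k=\operatorname{Var}V$ gives $\sum_{k\ge2}w_k\le e_\lambda+o(1)$. The first-order terms are $\ell_i\equiv E(V-V_i\mid X_i)-E(V-V_i)$, and they satisfy $\sum_iE|\ell_i|^3\to0$.

Now let $\lambda\to0$ slowly enough with $n$. Then $E(V-L)^2\to0$, the stated moment conditions hold, and $L_S\rightsquigarrow N(0,1/2)$. By A3,
$$E(hL_S)=E(hL)=E(UL)\to E[Z\Phi(Z)]=\frac1{2\sqrt\pi}.$$
This is also the limit of $E(L_S)_+$. Hence
$$E\big[|L_S|\,|h-\mathbf 1\{L_S\ge0\}|\big]=E(L_S)_+-E(hL_S)\to0.$$
The limit law of $L_S$ has no atom at zero, so the conclusion follows. $\square$

Median unbiasedness often comes from a symmetry, and in that case even influential observations do limited harm. We assume:

B1. There are measurable involutions $\pi_i$ such that $\pi_i(X_i)$ has the law of $X_i$. For every $S$ and $x$, replacing each $x_i$ by $\pi_i(x_i)$ changes the conditional law of $\operatorname{sign}(T^*-\theta)$, given $S$ and $X=x$, into that of its negative.

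The involutions may depend on unknown parameters, since the interval does not use them.

**Theorem 4.2.** *Under A1, A3 and B1, for every $n$,*
$$P(\theta\in\mathcal C_\alpha)\ge\max\{1-2\alpha,\ 1-\alpha-C(\tau+\eta)^c\}.$$
*The factor $2$ cannot be replaced by a smaller constant.*

*Proof.* Let $h(S,x)$ be the conditional mean of $\mathbf 1\{T^*<\theta\}+\frac12\mathbf 1\{T^*=\theta\}$ given $S$ and $X=x$. By B1, the law of $U=E^*h(S,X)$ is symmetric about $1/2$. Theorem 2.2, applied to $h$ and $1-h$ with $u_1=1/2$, gives the second bound.

For the first bound we use a tournament count, as Barber et al. [3] do for the jackknife+. For $A\subset\{1,\ldots,n\}$, let $X^A$ be obtained by applying $\pi_i$ to the coordinates in $A$. Put $H(A,B)\equiv h(A\triangle B,X^A)$. On $A\triangle B$, the vectors $X^A$ and $X^B$ are reflections of each other. Therefore
$$H(A,B)+H(B,A)=1,\qquad U(X^A)=2^{-n}\sum_BH(A,B).$$
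For $\mathcal B\equiv\{A:U(X^A)<\beta\}$, this gives
$$|\mathcal B|^2/2=\sum_{A,B\in\mathcal B}H(A,B)\le\beta2^n|\mathcal B|.$$
Each $X^A$ has the law of $X$, so $P(U<\beta)=2^{-n}E|\mathcal B|\le\alpha$. By symmetry, $P(U>1-\beta)\le\alpha$.

For sharpness, let the $X_i$ be independent random signs, let $\theta=0$, and fix $k\le n$. Let $T^*=X_j$ for the smallest $j\in S\cap\{1,\ldots,k\}$. If there is no such $j$, let $T^*$ be an independent random sign. For $\alpha>2^{-k}$, the interval misses $\theta$ whenever $X_1=\cdots=X_k$. This event has probability $2\cdot2^{-k}$. $\square$

We give two applications. In both, $T^*$ is set to $\pm\infty$ by a fair coin on subsamples where the estimator is undefined.

*Linear regression.* Let $Y_i=x_i^Ta+e_i$, where the pairs $(x_i,e_i)$ are independent and $e_i$ is symmetric given $x_i$. Take $\pi_i(x,y)=(x,2x^Ta-y)$. Then B1 holds for each coefficient of any estimator that is regression equivariant and odd in the responses. Examples include least squares and equivariant versions of least median of squares. The dimension and the heteroscedasticity are unrestricted. For related finite-sample methods, see Hartigan [15] and, under exchangeable errors, Guan [13].

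*Single-index models.* Let the $(x_i,Y_i)$ be i.i.d., with $x_i$ elliptical with unknown center $\nu$ and nonsingular scatter $\Sigma$. Suppose the law of $Y_i$ given $x_i$ depends only on $a^Tx_i$, with $a_2\ne0$. Let $\hat a$ be any affine equivariant estimator of the direction of $a$. Put
$$R\equiv\frac{2\Sigma aa^T}{a^T\Sigma a}-\mathrm{Id},\qquad\pi_i(x,y)=(\nu+R(x-\nu),y).$$
This involution preserves the law of the data and turns $\hat a$ into a positive multiple of $R^T\hat a$. It therefore reverses the sign of $u^T\hat a$ whenever $u^Ta=0$. Consider the set of $r$ for which the percentile interval for $\hat a_1-r\hat a_2$ contains zero. By Theorem 4.2, it covers $a_1/a_2$ with probability at least $1-2\alpha$. The rate of $\hat a$ need not be known.

We now return to the Grenander estimator and show that its influence vanishes under continuity alone. Let $T^*$ be the left derivative at $t$ of the least concave majorant of $s\mapsto n^{-1}\sum_iW_i\mathbf 1\{X_i\le s\}$ on $[0,\infty)$.

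**Proposition 4.1.** *Let the $X_i$ be i.i.d. from a non-increasing density $f$ on $[0,\infty)$ that is continuous and positive at $t>0$. Then $\tau\to0$ uniformly in $\theta>0$. In particular, $\liminf_nP(\theta_n\in\mathcal C_\alpha)\ge\gamma(\alpha,1)$ for any sequence of medians $\theta_n$ of $T^*$.*

*Proof.* Let $N(s)\equiv\#\{i\in S:X_i\le s\}$, and define
$$Y(s)\equiv N(s)-N(t)-n\theta(s-t)/2,\qquad D\equiv\sup_{s\ge t}Y(s)-\sup_{0\le s\le t}Y(s).$$
When $D\neq0$, the sign of $T^*-\theta$ is that of $D$. Removing one index from $S$ changes $D$ by at most one. Hence $\tau\le P(|D|\le1)$.

Let $\theta$ vary with $n$, and suppose first that $\theta\le f(t)$. Fix $k>0$, and let $t'\equiv t+k/n$ and $K\equiv N(t')-N(t)$. The process
$$u\mapsto N(t'+u/n)-N(t')-f(t)u/2$$
converges on compact sets to a centered Poisson process, which is unbounded above. Thus $M\equiv\sup_{s\ge t'}\{Y(s)-Y(t')\}\to\infty$ in probability. Also $\sup_{[t,t']}Y-Y(t')\le\theta k/2$. With probability tending to one, therefore,
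$$D=K-\theta k/2+M-\sup_{s\le t}Y(s).$$
Every term except $K$ is determined by the retained observations outside $(t,t']$. Given those observations, $K$ is binomial and asymptotically Poisson with mean $kf(t)/2$. So $\limsup_nP(|D|\le1)\le C(kf(t))^{-1/2}$, and $k$ is arbitrary.

If $\theta\ge f(t)$, argue in the same way on the left. Take $t'=t-k/n$ and $K=N(t)-N(t')$, and use $\sup_{[t',t]}Y-Y(t')\le K=O_P(1)$. Passing to subsequences gives uniformity in $\theta$. Finally, $P(T^*>0)\to1$, so $\theta_n>0$ eventually, and Theorem 2.1 applies with $b=0$. $\square$

If $f$ also has a continuous negative derivative near $t$, the symmetry of Chernoff's distribution gives $b\to0$ at $\theta=f(t)$. The same coverage bound then holds for $f(t)$ itself.

## 5. Discussion and open questions

These results change what must be proved about an irregular estimator before a resampling interval can be used. In place of a limit law and a consistent estimate of it, one needs small median bias and small influence. The bias condition is a real restriction. Proposition 4.1 needs no smoothness, but its target is the median of the estimator, which need not be close enough to $f(t)$ when $f$ behaves differently on the two sides of $t$. It would be valuable to verify both conditions for nonparametric maximum likelihood estimators under complex censoring.

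Two quantitative questions remain. First, we do not know whether $\gamma(\alpha,1)$ can be replaced by $1-\alpha$ in Theorem 2.1(ii); the gap is below $2\times10^{-6}$ at $\alpha=0.05$. Second, our exponent $c$ is very small. The error terms establish uniformity but are not useful numerically, and we do not know their best order.

Finally, Theorem 2.2 applies to any event determined by a resample, including the selection of a variable or of a branch in an estimated tree. It treats one event at a time. A sharp simultaneous version would be a route to confidence bands for shape-constrained estimators whose global errors have no known limit law.
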